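\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Ii}{\mathsf{I}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Secure Index Coding with\\ Random Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of block security in index coding is studied. A code is $s$-secure if its broadcast is independent of every set of $s$ messages. This requires $s\le\delta$, where $\delta$ is the least number of messages held by a receiver. Let each of $n$ receivers demand its own message and hold each other message independently with a constant probability $p\in(0,1)$. It is shown that, with high probability, some vector linear code is $\delta$-secure and has rate at most $(1+o(1))n/\log_{1/p}n$. This is the rate of the unsecured clique-cover code, whereas the known MDS scheme has rate $(1-p+o(1))n$. On the other hand, every linear $s$-secure code for such an instance transmits $\Omega(s)$ packets. Over fields of fixed characteristic and size at least $n$, the optimal scalar linear length is $\Theta(s+n/\log n)$, and it is $(1+o(1))s(1-p)/p$ when $n/\log n\ll s\ll n$. For arbitrary instances and possibly nonlinear codes over unrestricted alphabets, $s$-security multiplies the optimal rate by at most $(n-s)/(\delta-s+1)$. This factor is attained for all $1\le s\le\delta<n$.
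\end{abstract}

\section{Introduction}

In the problem of Index Coding with Side Information (ICSI), due to Birk and Kol~\cite{BK}, a sender has $n$ messages and a broadcast channel. Each receiver holds some messages and demands another one. Coding can shorten the broadcast considerably~\cite{BBJK}. The standard model of a typical instance has $n$ receivers with distinct demands, each of which has overheard each other message with probability $p$. For constant $p$, a partition into cliques gives a code of length about $n/\log_{1/p}n$. After the work of Haviv and Langberg~\cite{HL}, this order was proved optimal for scalar linear codes by Golovnev, Regev and Weinstein~\cite{GRW}, and over arbitrary fields by Alon \emph{et al.}~\cite{ABGMM}.

Dau, Skachek and Chee~\cite{DSC,DSC2} introduced block security for this problem, extending the weak security of Bhattad and Narayanan~\cite{BN}. They proved that a linear code of minimum distance $s+1$ hides any $s-t$ further messages from an adversary who holds $t<s$ messages. We call such a code \emph{$s$-secure}. They asked how to design, for a given instance, a code of the largest possible distance.

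Let $\delta$ be the least number of messages held by a receiver. Ong \emph{et al.}~\cite{Ong} showed that the highest possible level is $s=\delta$, and that over a large field an MDS code of length $n-\delta$ reaches it. That code delivers every message to every receiver. Its length on a random instance is linear in $n$, so the logarithmic gain of index coding is lost. Other work treats keys shared in advance~\cite{MAG}, and bounds on the secure capacity region that are tight for small instances~\cite{LVKS}. These results do not say whether high security must cost so much.

A small example suggests that it need not. Let three receivers demand $x_1$, and let each hold a different pair from $x_2,x_3,x_4$. A scalar linear $1$-secure code needs two transmissions. Now cut the messages in half, write $x_1=(a,b)$, and let $x_i'$ be the first half of $x_i$. The broadcast
\[
a+x_2',\qquad b+x_3',\qquad a+b+x_4'
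\]
is $1$-secure and has rate $3/2$.

In this paper we prove three results. The first two hold with high probability for the random instance with constant $p$.
\begin{enumerate}
\item Over every finite field there is a linear code, with at most $n^2$ packets per message, which has the highest possible level $\delta$ and rate at most $(1+o(1))n/\log_{1/p}n$ (Theorem~\ref{thm:max}). Thus the largest distance is compatible with the full clique-cover gain.
\item Every linear $s$-secure code transmits $\Omega(s)$ packets, whatever the field and the number of packets per message. In fixed characteristic and for $s=o(n)$, it transmits at least $(1-o(1))s(1-p)/p$ packets (Theorem~\ref{thm:packets}). Over fields of fixed characteristic and size at least $n$, this determines the optimal scalar length up to a constant factor for all $s\le\delta$, and asymptotically for $n/\log n\ll s\ll n$.
\item For every instance, and for codes that may be nonlinear, we bound the optimal secure rate in terms of $n,\delta,s$ and the optimal unsecured rate $\beta$. The bound is attained for all admissible integer values of these parameters (Theorem~\ref{thm:general}).
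\end{enumerate}
By the first two results, vector linear codes of the highest security level beat scalar linear ones by a factor $\Omega(\log n)$ on almost all instances. Without security, gaps between vector and scalar codes are known for specially built instances~\cite{AHLSW}.

Our constructions let the receivers learn a small part of the messages and derive a key from it. This borrows from key agreement through omniscience~\cite{CN} and from coset coding~\cite{OW}. Pads appear in index coding in~\cite{MAG}, and unwanted messages serve as keys in~\cite{Ong}. At level $\delta$ only a very short key is affordable. We make it suffice by building a fractional clique cover (see~\cite{BKL}) in which no set of $\delta+1$ messages contains many cliques.

The closest earlier lower bound is that of Hall \emph{et al.}~\cite{HHMS}: a real symmetric matrix whose pattern is exactly that of a dense random graph has rank $\Omega(n)$. We have to allow any subpattern. We use the polynomial method of~\cite{RBG}, a lattice argument in the manner of Nelson~\cite{Nelson}, and sparse bases as in~\cite{GRW,ABGMM}. The sharp constant comes from exposing the side information one entry at a time on an algebraic variety.

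Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} describes the model. The results are proved in Section~\ref{sec:main}. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and denote the field with $q$ elements by $\fq$. Entropy and mutual information are denoted by $\Hh$ and $\Ii$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The notation $a\ll b$ means $a=o(b)$.

For $q\ge n$, the Reed--Solomon codes on $n$ fixed evaluation points form a chain under inclusion. The code of dimension $k$ has minimum distance $n-k+1$, and any $k$ columns of its generator matrix are independent.

We use the following known results.

\begin{theorem}[Rado~\cite{Rado}]
\label{thm:rado}
Let $W_1,\dots,W_r$ be subspaces of a finite-dimensional vector space. There are linearly independent vectors $w_i\in W_i$ if and only if $\dim\sum_{i\in R}W_i\ge|R|$ for all $R\subseteq[r]$.
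\end{theorem}

\begin{theorem}[B\'ezout; see~\cite{Fulton}]
\label{thm:bezout}
Let $\mathcal V$ be an irreducible projective variety of dimension $D$ over an algebraically closed field. If a hyperplane does not contain $\mathcal V$, then the components of their intersection have dimension $D-1$ and total degree at most $\deg\mathcal V$. The intersection is empty if $D=0$.
\end{theorem}

The embedding of $\mathbb P^a\times\mathbb P^d$ by the forms of bidegree $(1,3)$ has degree $\binom{a+d}{d}3^d$; see~\cite{Fulton}.

\begin{theorem}
\label{thm:known}
Fix $\pi\in(0,1)$ and a field $\ff$. W.h.p.\ the undirected random graph $G(n,\pi)$ has the following properties.
\begin{enumerate}
\item Its vertices can be partitioned into $(1+o(1))n/(2\log_{1/\pi}n)$ cliques, and this is asymptotically optimal~\cite{Bollobas}.
\item Every matrix over $\ff$ with nonzero diagonal entries and zeros at all nonadjacent pairs has rank $\Omega(n/\log n)$~\cite{ABGMM}.
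\end{enumerate}
\end{theorem}

\section{Index Coding and Block Security}
\label{sec:model}

\subsection{General Codes}

An instance has $n$ messages and $m\ge1$ receivers. Receiver $j$ holds the messages indexed by $\X_j\subseteq[n]$ and demands the message with index $f(j)\notin\X_j$. We put $\delta=\min_j|\X_j|$.

The messages $X_1,\dots,X_n$ are independent and uniform on a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. An \emph{index code} is a map $E:\Sigma^n\to\Gamma$ such that every receiver can always compute its demand from $E(X)$ and its side information. Its \emph{rate} is $\log|\Gamma|/\log|\Sigma|$. No keys are shared in advance.

\begin{definition}
A code is \emph{$s$-secure} if $E(X)$ is independent of $X_B=(X_i)_{i\in B}$ for every $B\subseteq[n]$ with $|B|\le s$. The infimum of the rates of $s$-secure index codes, over all alphabets, is denoted by $\beta_s$. We write $\beta=\beta_0$.
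\end{definition}

By the chain rule, for any $0\le t<s$ this is equivalent to $(s-t)$-block security against all adversaries of strength $t$, in the sense of~\cite{DSC}. Taking $B=\X_j\cup\{f(j)\}$ shows that $s\le\delta$ is necessary. A Reed--Solomon code of dimension $n-\delta$ is a $\delta$-secure index code~\cite{Ong}. Hence $1\le\beta\le\beta_s\le n-\delta$ for $s\le\delta$.

\subsection{Linear Codes}

In a linear code each message consists of $\rho$ \emph{packets} in $\fq$. The code is \emph{scalar} if $\rho=1$. It is described by a subspace $\C\subseteq(\fq^\rho)^n$. The sender broadcasts the dot products of the message vector with a basis of $\C$. The \emph{length} is $\dim\C$ and the rate is $\dim\C/\rho$.

The \emph{support} of a word $c=(c_1,\dots,c_n)$, where $c_i\in\fq^\rho$, is the set of $i$ with $c_i\ne0$. Let $\C(B)$ be the space of words of $\C$ supported in $B$. The criteria of~\cite[Section IV-B]{DSC}, applied to packets, read as follows.

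\begin{lemma}[\cite{DSC}]
\label{lem:criterion}
The code $\C$ is $s$-secure if and only if $\C(B)=0$ whenever $|B|\le s$. Receiver $j$ can decode if and only if $c\mapsto c_{f(j)}$ maps $\C(\X_j\cup\{f(j)\})$ onto $\fq^\rho$.
\end{lemma}

Note that supports, like the strength of the adversary, are counted in whole messages. Let $\kappa_q(s,\rho)$ be the least length of an $s$-secure linear index code over $\fq$ with $\rho$ packets per message, or $\infty$ if there is none.

\subsection{Random Instances}

Fix $p\in(0,1)$ and put
\[
\lambda=(1-p)/p .
\]
Implied constants may depend on $p$. In the \emph{random instance}, $m=n$ and $f(i)=i$, and each $j\ne i$ belongs to $\X_i$ independently with probability $p$. We write $N_i=\X_i\cup\{i\}$. A set $Q$ is a \emph{clique} if $Q\subseteq N_i$ for all $i\in Q$.

\begin{lemma}
\label{lem:random}
W.h.p.\ the random instance satisfies the following.
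\begin{enumerate}
\item $(p-o(1))n\le\delta\le pn-1$.
\item At most $n^{1-\Omega(1)}$ receivers have $|\X_i|\le\delta+2\sqrt n$.
\item $|N_i\cup N_j|\ge(2p-p^2-o(1))n$ for all $i\ne j$.
\item $|\X_i\cap[a]|\ge p(a-n^{2/3})$ for all $i,a\in[n]$.
\item $[n]$ has a partition into $(1+o(1))n/\log_{1/p}n$ cliques.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Hoeffding's inequality gives 3), 4) and the lower bound in 1). For a small constant $c>0$, Stirling's formula gives
\[
\Pr\bigl(|\X_i|\le pn-c\sqrt{n\ln n}\bigr)\ge n^{-3/4}.
\]
These $n$ events are independent, so w.h.p.\ one of them occurs. This completes 1). Every receiver counted in 2) then has $|\X_i|\le pn-\frac c2\sqrt{n\ln n}$. That event has probability $n^{-\Omega(1)}$, and Markov's inequality gives 2). Finally, the pairs that hold each other's messages form $G(n,p^2)$, so 5) follows from Theorem~\ref{thm:known}.
\end{IEEEproof}

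\section{The Cost of Block Security}
\label{sec:main}

\subsection{Keys Derived from Packets}

The first lemma secures a linear code by means of a key that is only as long as the leakage of that code.

\begin{lemma}
\label{lem:mask}
Let $s,g,u\ge1$, $u\le\rho$, and $T\subseteq[n]$ with $|T|\ge s+g$. Call the last $u$ packets of each message in $T$ \emph{key packets}, and all other packets \emph{data packets}. Let $\C_1$ be a linear code on the data packets such that
\[
\dim\C_1(B)\le ug\quad\text{whenever } |B|=s .
\]
Assume that $q>2^n$, or that $q\ge n$ and $\dim\C_1\le ug$. Then there is an $s$-secure linear code of length
\[
\dim\C_1+u(|T|-s-g)
\]
from which every receiver holding at least $s+g$ messages of $T$ recovers all key packets and the broadcast of $\C_1$.
\end{lemma}

\begin{IEEEproof}
Let $\D\subset\D'$ be Reed--Solomon codes on $T$ of dimensions $|T|-s-g$ and $|T|-s$. Place a copy of each on each of the $u$ layers of key packets. Write $(\D')^u=\D^u\oplus\mathcal Q$, so that $\dim\mathcal Q=ug$.

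Choose a linear map $\varphi:\C_1\to\mathcal Q$ that is injective on $\C_1(B)$ for every $s$-set $B$. If $\dim\C_1\le ug$, any injection will do. If $q>2^n$, a random map fails on a given $B$ with probability less than $1/(q-1)\le2^{-n}$, so a suitable map exists. Define
\[
\C=\{(c,\varphi(c)+d):c\in\C_1,\ d\in\D^u\},
\]
where the two parts act on data and key packets, respectively.

Suppose that such a word is supported in an $s$-set $B$. Its key part lies in $(\D')^u$, and $\D'$ has distance $s+1$. So the key part vanishes, which gives $\varphi(c)=0$ and $d=0$. Since $c\in\C_1(B)$, we get $c=0$. Thus $\C$ is $s$-secure.

A receiver as in the statement lacks at most $\dim\D$ key packets in each layer. It recovers them from the words $(0,d)$. It can then subtract the contribution of $\varphi(c)$ for every $c\in\C_1$.
\end{IEEEproof}

A similar key can protect any code, linear or not, and the resulting bound is exact in the worst case. The converse below resembles the share-size bound for ramp secret sharing~\cite{BM}.

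\begin{theorem}
\label{thm:general}
For every instance and every $1\le s\le\delta$,
\begin{equation}
\label{eq:general}
\beta_s\le\beta+\frac{h\,(n-\delta-\beta)}{\delta-s+h},
\qquad h=\min\{\beta,s\}.
\end{equation}
For all integers $1\le s\le\delta<n$ and $1\le k\le n-\delta$, equality holds for some instance with parameters $n,\delta$ and $\beta=k$. In particular, the largest value of $\beta_s/\beta$ over the instances with given $n$ and $\delta$ is
\[
\frac{n-s}{\delta-s+1}.
\]
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} For $s=\delta$ the bound is $n-\delta$, so assume $s<\delta$. Fix $\beta'>\beta$ and a prime $q\ge n$. Repeat a code of rate less than $\beta'$ many times, and restrict its alphabet. For all large $a$ this gives an index code $E_1:(\fq^a)^n\to\fq^K$ with $K=\lceil\beta'a\rceil$. Put
\[
u=\bigl\lceil\min\{K,sa\}/(\delta-s)\bigr\rceil .
\]
Let message $i$ be $(w_i,z_i)\in\fq^a\times\fq^u$, and let $Z$ be the matrix with rows $z_i$. Take an $(n-s)\times n$ Vandermonde matrix on distinct points $\alpha_1,\dots,\alpha_n$. Let $H_1$ consist of its first $n-\delta$ rows and $H_2$ of the other $\delta-s$ rows.

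The sender broadcasts $H_1Z$. Every receiver then knows $Z$, and hence the key $H_2Z$. If $|B|=s$, then the pair $(H_1Z,H_2Z)$ is uniform given $X_B$, since the columns outside $B$ form an invertible matrix.

If $K\le sa$, the sender also broadcasts the sum of $E_1(w)$ and $K$ symbols of the key. The whole broadcast is uniform given $X_B$.

If $K>sa$, the sender cuts vectors $k_0,\dots,k_{s-1}\in\fq^a$ from the key and broadcasts $E_1(y)$, where
\[
y_i=w_i+\sum_{r=0}^{s-1}\alpha_i^r k_r .
\]
A receiver can convert between $w_i$ and $y_i$, so it can decode. Given $X_B$ and $H_1Z$, the key makes $y_B$ uniform. Given also $Z$, the remaining $w_i$ make the remaining $y_i$ uniform. Hence $(H_1Z,y)$ is independent of $X_B$.

In both cases the code is $s$-secure and has rate $(K+u(n-\delta))/(a+u)$. Letting $a\to\infty$ and then $\beta'\to\beta$ gives~\eqref{eq:general}.

\emph{Equality.} Let $W=[k]$. For each $i\in W$ and each $\delta$-set $A\subseteq[n]\setminus W$, take a receiver that holds $X_A$ and demands $X_i$. Sending $X_W$ suffices. Once the other messages are fixed, any broadcast must determine $X_W$. Thus $\beta=k$.

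Let $Y$ be an $s$-secure broadcast, and measure entropy in units of $\log|\Sigma|$. Security gives $e:=\Hh(X_W|Y)\ge h$. Let $\phi(a)$ be the average of
\[
\Ii(X_A;Y|X_W)=|A|-\Hh(X_A|Y,X_W)
\]
over the $a$-sets $A\subseteq[n]\setminus W$. Submodularity of entropy makes $\phi$ convex. We have $\phi(s-h)=0$, since in this case $A$ is empty or $|A\cup W|=s$. For $|A|=\delta$, decodability gives
\[
\Ii(X_A;Y|X_W)=\Ii(X_A;Y,X_W)\ge\Ii(X_A;X_W|Y)=e .
\]
By convexity, $\phi(n-k)\ge e(n-k-s+h)/(\delta-s+h)$. Therefore
\[
\Hh(Y)=k-e+\phi(n-k)\ge k+\frac{e\,(n-\delta-k)}{\delta-s+h},
\]
and $e\ge h$ proves equality in~\eqref{eq:general}.

Finally, the right side of~\eqref{eq:general} is nondecreasing in $h$. So it is at most $\beta(n-s)/(\delta-s+\beta)$. Since $\beta\ge1$, the last claim follows, with equality for $k=1$.
\end{IEEEproof}

For the random instance and a fixed $\sigma\in(0,p)$, the theorem gives w.h.p.
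\[
\beta_{\lfloor\sigma n\rfloor}\le\Bigl(\frac{1-\sigma}{p-\sigma}+o(1)\Bigr)\beta ,
\]
whatever the value of $\beta$ is. At $s=\delta$, however, it gives only the MDS bound.

\subsection{The Highest Security Level}

To reach level $\delta$ we use a clique code that leaks very little, and we treat a few receivers separately.

\begin{lemma}
\label{lem:cliques}
Fix $0<\epsilon<1/10$ and let $\omega=\lfloor(1-\epsilon)\log_{1/p}n\rfloor$. W.h.p.\ the random instance has a family $\K$ of cliques with the following properties, for an integer $a=(1+o(1))\omega n^{0.8}$.
\begin{enumerate}
\item $|\K|\le(1+o(1))an/\omega$.
\item Every index lies in at most $a$ members of $\K$, and all but at most $2n^{0.95}$ indices lie in exactly $a$ members.
\item Every set of at most $pn$ indices contains fewer than $n$ members of $\K$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $M=n^{1.8}$ and $\mu=M\omega/n$. The expected number of cliques of size $\omega$ is
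\[
\binom n\omega p^{\omega(\omega-1)}\ge(n^\epsilon/\omega)^\omega>M .
\]
Mark the $\omega$-sets independently, with a common probability chosen so that the family $\K_0$ of marked cliques has expected size $M$. For sets that pairwise share at most one index, the events $Q\in\K_0$ are mutually independent.

Given $Q\in\K_0$, the expected number of other members that share at least two indices with $Q$ is at most
\begin{equation}
\label{eq:overlap}
M\sum_{j=2}^{\omega}\Bigl(\frac{\omega^2p^{1-j}}{n}\Bigr)^j\le n^{-0.2+o(1)} .
\end{equation}
Indeed, a term of the sum with $j\le3/\epsilon$ is $n^{-j+o(1)}$. Each other term is at most $(\omega^2n^{-\epsilon})^j\le n^{-3+o(1)}$. By~\eqref{eq:overlap}, the number of members of $\K_0$ in any fixed family of $\omega$-sets has variance at most twice its mean. In particular, w.h.p.\ $|\K_0|$ is within $n$ of $M$.

\emph{Deletion.} Let $d_i$ be the number of members containing $i$. Its mean is $\mu$. Put $\eta=n^{-0.1}$, and call $i$ \emph{overloaded} if $d_i>(1+\eta)\mu$. For such an index, $d_i\le2(d_i-\mu)^2/(\eta^2\mu)$. Hence the expected number of members containing an overloaded index is at most $4n/\eta^2=4n^{1.2}$.

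Delete these members. Also delete every member that shares two or more indices with another member of $\K_0$. By~\eqref{eq:overlap} there are at most $n^{1.6+o(1)}$ of those in expectation. W.h.p.\ the remaining family $\K_1$ has size within $n^{1.7}$ of $M$.

The degrees $d_i'$ in $\K_1$ are at most $(1+\eta)\mu$, and
\[
\sum_i\bigl((1+\eta)\mu-d_i'\bigr)\le2\omega n^{1.7}.
\]
Set $a=\lfloor(1-n^{-0.05})\mu\rfloor$. An index with $d_i'<a$ contributes at least $\omega n^{0.75}$ to this sum. So there are at most $2n^{0.95}$ such indices.

\emph{Trimming.} Let each index with $d_i'>a$ independently choose $a$ of its cliques at random and leave the others. It leaves a given clique with probability at most $2n^{-0.05}$. A given clique thus loses $40$ or more indices with probability at most $(2\omega n^{-0.05})^{40}=n^{-2+o(1)}$. Hence there is a choice in which no clique loses that many. Let $\K$ be the resulting family. It satisfies 1) and 2).

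\emph{Leakage.} Fix $B$ with $|B|\le pn$. The expected number $\nu$ of members of $\K_0$ with at most $40$ indices outside $B$ satisfies
\[
\nu\le M\binom{\omega}{40}p^{\omega-40}\le n^{0.8+\epsilon+o(1)}=o(n).
\]
If $B$ contains $n$ members of $\K$, then $\K_0$ has $n$ such members that pairwise share at most one index. By independence, as in~\cite{ET}, this has probability at most $\nu^n/n!\le(3\nu/n)^n$. A union bound over the at most $2^n$ sets $B$ proves 3).
\end{IEEEproof}

\begin{lemma}
\label{lem:complete}
Consider an instance with $m=n$ and $f(i)=i$. Let $\C_0\subseteq(\fq^\rho)^n$ be a $(\delta+1)$-secure subspace of dimension $K_0$. Let $L$ be a set of receivers such that
\[
|N_i\cup N_j|\ge\delta+|L|+K_0/\rho
\]
for all distinct $i,j\in L$. If $q>\rho n2^n$, then there is a $\delta$-secure code $\C\supseteq\C_0$ of length $K_0+\rho|L|$ from which all receivers in $L$ can decode.
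\end{lemma}

\begin{IEEEproof}
For each $i\in L$, append to a generator matrix of $\C_0$ a group of $\rho$ rows. These have distinct indeterminates on the packets of $N_i$ and zeros elsewhere. Fix a $\delta$-set $B$. We claim that the columns outside $B$ have full row rank for some values of the indeterminates.

Let $\C_0'$ be the projection of $\C_0$ to the messages outside $B$. It has dimension $K_0$. Let $W_i$ be the space of all words supported in $N_i\setminus B$. Apply Theorem~\ref{thm:rado} modulo $\C_0'$, with each $W_i$ taken $\rho$ times. It suffices to check that
\[
\dim\Bigl(\C_0'+\sum_{i\in R}W_i\Bigr)\ge K_0+\rho|R|
\]
for every nonempty $R\subseteq L$. If $|R|\ge2$, then $\sum_{i\in R}W_i$ alone has dimension at least $K_0+\rho|L|$. If $R=\{i\}$, choose $j\in N_i\setminus B$, which is possible since $|N_i|>\delta$. As $\C_0(B\cup\{j\})=0$, the space $\C_0'$ has no nonzero word supported in $\{j\}$. So the dimension is at least $K_0+\rho$. This proves the claim.

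For each $B$ choose a maximal minor outside $B$ that is a nonzero polynomial. Multiply these minors together, and multiply also by the determinant of group $i$ on message $i$, for each $i\in L$. The product is nonzero and has degree at most $\rho n2^n<q$. It is therefore nonzero at some point over $\fq$. By Lemma~\ref{lem:criterion}, this point gives the required code.
\end{IEEEproof}

\begin{theorem}
\label{thm:max}
Fix $p\in(0,1)$. W.h.p.\ the random instance has, over every finite field, a $\delta$-secure linear index code with at most $n^2$ packets per message and rate at most
\[
(1+o(1))\frac{n}{\log_{1/p}n}.
\]
\end{theorem}

\begin{IEEEproof}
First let $q\ge4^n$. Fix $\epsilon$, and take $\K,a,\omega$ from Lemma~\ref{lem:cliques}. Put $u=g=\lceil\sqrt n\rceil$. Give each message $a$ data packets and $u$ key packets, so that $\rho=a+u$.

Assign distinct data packets of message $i$ to the members of $\K$ that contain $i$. For each $Q\in\K$ take the sum of the packets assigned to $Q$, and let $\C_1$ be the code spanned by these sums. No packet occurs in two sums. Thus $\dim\C_1(B)$ is the number of members of $\K$ inside $B$. Since $\delta+1\le pn$, this number is less than $n\le ug$ when $|B|=\delta+1$.

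Apply Lemma~\ref{lem:mask} with $T=[n]$ and $s=\delta+1$. It gives a $(\delta+1)$-secure subspace $\C_0$ of dimension
\[
K_0\le|\K|+un\le(1+o(1))\rho n/\omega .
\]
Receiver $i$ can decode from $\C_0$ if it holds at least $\delta+1+g$ messages and lies in exactly $a$ cliques. Indeed, it recovers the key packets and the clique sums. Each of its data packets occurs in a sum whose other terms it knows.

Let $L$ be the set of the remaining receivers. Lemmas~\ref{lem:random} and~\ref{lem:cliques} give $|L|\le n^{1-\Omega(1)}$. Hence $\delta+|L|+K_0/\rho\le(p+o(1))n$. Since $2p-p^2>p$, Lemma~\ref{lem:complete} applies. We obtain a $\delta$-secure index code of rate
\[
K_0/\rho+|L|\le(1+o(1))n/\omega .
\]
Letting $\epsilon$ tend to $0$ sufficiently slowly gives the stated rate.

For a smaller $q$, carry out the construction over an extension of $\fq$ that has degree at most $2n$ and size at least $4^n$. The same encoder is $\fq$-linear. It has the same rate and security, and uses at most $2n\rho\le n^2$ packets per message.
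\end{IEEEproof}

\subsection{Low-Rank Matrices on a Random Support}

We turn to lower bounds. Call an off-diagonal position $(i,j)$ \emph{allowed} if $j\in\X_i$, and \emph{forbidden} otherwise. An $n\times n$ matrix $A$ is \emph{admissible} if it vanishes at all forbidden positions. Let $\wt(A)$ be the number of its nonzero off-diagonal entries. A secure code yields an admissible matrix of large weight, so we bound the weight in terms of the rank.

\begin{lemma}
\label{lem:crude}
There is an integer $C=C(p)\ge1$ such that w.h.p.\ the following holds for all fields and all $k\in[n]$ simultaneously. Every admissible matrix $A$ of rank at most $k$ has $\wt(A)<Ckn$.
\end{lemma}

\begin{IEEEproof}
Put $w=Ckn$. Let $U$ and $V$ be $n\times k$ and $k\times n$ matrices of indeterminates. For each set $W$ of $w$ off-diagonal positions, define
\[
f_W=\prod_{(i,j)\in W}(UV)_{ij}.
\]
The coefficient vector of $f_W$ has Euclidean norm at most $k^w$. It lies in $\mathbb Z^R$, where
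\[
R\le\binom{2w+2kn}{2kn}\le\bigl(3(C+1)\bigr)^{2kn}.
\]

Choose a maximal linearly independent family of these vectors. By Hadamard's inequality, it spans a lattice of covolume at most $k^{wR}$. Adding a vector $f_W$ that is not yet in the lattice at least halves the covolume. The covolume of an integer lattice is at least $1$. Hence at most $R(1+w\log_2k)$ of the $f_W$ generate all of them over $\mathbb Z$. Fix these generators before the instance is drawn.

Suppose that, over some field, $A=UV$ is admissible and $\wt(A)\ge w$. Some $f_W$ is nonzero at $(U,V)$, and so some generator is nonzero there. All $w$ positions of that generator must be allowed. The probability that such a generator exists is at most $R(1+w\log_2k)p^w$. This is at most $2^{-kn}$ if $C$ is large. Summing over $k$ completes the proof.
\end{IEEEproof}

For the exact constant we need a finer estimate. It says that each parameter accounts for about $1/\lambda$ nonzero entries, up to a term that depends on the degree.

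\begin{lemma}
\label{lem:expose}
For every $\epsilon>0$ there is $\theta=\theta(p,\epsilon)>0$ with the following property. Let $\ff$ be algebraically closed. Fix polynomials $f_{ij}(y,z)$ over $\ff$, indexed by some off-diagonal positions. Assume that they have degree at most $1$ in $y\in\ff^a$ and at most $3$ in $z\in\ff^d$. Put $\Delta=\binom{a+d}{d}3^d$, and let $x>0$.

Then, with probability at least $1-\exp(-x)$, at every point where all polynomials with forbidden indices vanish, at most
\[
(\lambda^{-1}+\epsilon)(a+d+1)+(x+\ln\Delta)/\theta
\]
of the polynomials are nonzero.
\end{lemma}

\begin{IEEEproof}
Consider independent trials with success probability $p$. Let $\psi(D,w)$ be the probability that at least $w$ successes precede the $(D+1)$st failure. Then $\psi(D,0)=1$, and for $w\ge1$,
\begin{equation}
\label{eq:psi}
\psi(D,w)=p\,\psi(D,w-1)+(1-p)\,\psi(D-1,w),
\end{equation}
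where $\psi(-1,w)=0$.

Let $\mathcal V$ be an irreducible projective variety of dimension $D$. Take a list of linear forms, each allowed independently with probability $p$ and otherwise forbidden. Consider the event that, at some point of $\mathcal V$, all forbidden forms vanish and at least $w$ forms do not. We claim that its probability is at most $\deg(\mathcal V)\psi(D,w)$.

We use induction on the length of the list. The claim is clear if $w=0$ or the list is empty. If the first form vanishes on $\mathcal V$, discard it. Otherwise reveal whether it is allowed. If it is allowed, the event implies the event for $\mathcal V$, the remaining forms, and $w-1$. If it is forbidden, the event implies the event for a component of the hyperplane section, the remaining forms, and $w$. Theorem~\ref{thm:bezout} and~\eqref{eq:psi} complete the induction.

After homogenization, the $f_{ij}$ are linear forms on the bidegree $(1,3)$ embedding of $\mathbb P^a\times\mathbb P^d$. This variety has dimension $D=a+d$ and degree $\Delta$.

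The number of successes before the $(D+1)$st failure is a sum of $D+1$ independent geometric variables of mean $1/\lambda$. For small $\theta>0$, the moment generating function of each at $\theta$ is at most $\exp(\theta(\lambda^{-1}+\epsilon))$. Hence
\[
\psi(D,w)\le\exp\bigl(\theta(\lambda^{-1}+\epsilon)(D+1)-\theta w\bigr).
\]
If $w$ exceeds the bound in the statement, then $\Delta\psi(D,w)\le\exp(-x)$.
\end{IEEEproof}

For the plain factorization $A=UV$, the term $\ln\Delta$ has order $kn$ and spoils the constant. We now find a parametrization that is linear in almost all of its variables.

\begin{theorem}
\label{thm:weight}
For every $\epsilon>0$ there is $\gamma=\gamma(p,\epsilon)>0$ with the following property. Fix an algebraically closed field $\ff$. W.h.p., for all $1\le k\le\gamma n$, every admissible matrix $A$ over $\ff$ of rank at most $k$ satisfies
\[
\wt(A)\le\Bigl(\frac{p}{1-p}+2\epsilon\Bigr)kn .
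\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:crude}, we may assume that $A$ has at most $C_1kn$ nonzero entries in all, where $C_1=C+1$. Let $\eta>0$ be small, and put $\gamma=\eta^3/(4C_1^2)$.

Let $S$ be the set of indices $i$ such that row $i$ or column $i$ has more than $\eta n$ nonzero entries. Then $|S|\le2C_1k/\eta$. It follows that $|S|\le\eta n$ and $|S|^2\le\eta kn$. Listing $S$ first, write
\[
A=\begin{pmatrix}A_{00}&A_{01}\\A_{10}&A_{11}\end{pmatrix}.
\]
Put $r=\rank A_{11}$. Let $r+k_1$ be the rank of the lower block row, and $r+k_2$ the rank of the right block column. The upper rows raise the rank by $k_2$ within the right block column, so they raise it by at least $k_2$ in $A$. Thus $r+k_1+k_2\le k$.

Let $P$ consist of $r$ independent columns of $A_{11}$, and $Q$ of $r$ independent rows. There are matrices $M_0,\dots,M_4$, a matrix $U$ with $k_1$ columns, and a matrix $V$ with $k_2$ rows, such that
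\begin{equation}
\label{eq:param}
\begin{aligned}
A_{11}&=PM_0Q,\\
A_{10}&=PM_1+UM_2,\\
A_{01}&=M_3Q+M_4V.
\end{aligned}
\end{equation}

The \emph{type} of this representation consists of $S,r,k_1,k_2$ and the positions of the nonzero entries of $P$ and $Q$. Each column of $P$ and each row of $Q$ has at most $\eta n$ nonzero entries. So the number $T_k$ of possible types satisfies
\[
T_k\le(k+1)^3\Bigl(\sum_{i\le\eta n}\binom ni\Bigr)^{2k+1}.
\]
Hence $\ln T_k=O(\eta\ln(1/\eta))kn$ for large $n$.

Fix a type. Let $y$ list the entries of $U$ and $V$. Their number is $a\le(k_1+k_2)n\le kn$. Let $z$ list the entries of $M_0,\dots,M_4$, and the entries of $P$ and $Q$ at the specified positions. Their number is
\[
d\le k^2+2k|S|+2\eta kn\le5\eta kn .
\]
The entries in~\eqref{eq:param} have degree at most $1$ in $y$ and at most $3$ in $z$. Moreover, $\ln\Delta=O(\eta\ln(1/\eta))kn$.

Apply Lemma~\ref{lem:expose} to these off-diagonal entries, for every $k$ and every possible type, with $x=\ln T_k+\eta kn$. The total failure probability is at most $\sum_{k\ge1}\exp(-\eta kn)=o(1)$. Adding the at most $\eta kn$ entries of $A_{00}$, we obtain
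\[
\wt(A)\le\bigl(\lambda^{-1}+\epsilon+O(\eta\ln(1/\eta))\bigr)kn .
\]
The implied constant depends only on $p$ and $\epsilon$. A small enough $\eta$ proves the theorem.
\end{IEEEproof}

\subsection{Role of the Number of Packets}

Neither of the next two lower bounds depends on the number of packets in a message.

\begin{theorem}
\label{thm:packets}
Fix $p\in(0,1)$, $0<\epsilon<p$, and a prime $\ell$. There are positive constants $c=c(p)$, $\gamma'=\gamma'(p,\epsilon)$ and $C'=C'(p,\epsilon)$ such that w.h.p.\ the random instance satisfies the following for all $\rho\ge1$ and $1\le s\le\delta$.
\begin{enumerate}
\item $\kappa_q(s,\rho)\ge cs$ for every $q$.
\item $\kappa_q(s,\rho)\ge(1-\epsilon)\lambda s$ if $s\le\gamma'n$ and $q$ is a power of $\ell$.
\item $\kappa_q(s,\rho)\le\lambda s+C'\rho n/\log n$ if $s\le(p-\epsilon)n$ and $q\ge n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
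Let $\C$ be an $s$-secure linear index code of length $K$. By Lemma~\ref{lem:criterion}, for each $i$ there is a word $c^{(i)}\in\C(N_i)$ with $c^{(i)}_i\ne0$. Its support has at least $s+1$ elements. Fix an $\fq$-linear bijection $\iota:\fq^\rho\to\ff_{q^\rho}$, and put $A_{ij}=\iota(c^{(i)}_j)$. Then $A$ is admissible and $\wt(A)\ge sn$. Its rows lie in the span of the images of a basis of $\C$, so $1\le\rank A\le K$.

Lemma~\ref{lem:crude} now gives 1), with $c=1/C$.

For 2), apply Theorem~\ref{thm:weight} over the algebraic closure of $\ff_\ell$, with $\epsilon/(2\lambda)$ in place of $\epsilon$. Put $\gamma'=\gamma/\lambda$. If $K>\gamma n$, then $K>\lambda s$. Otherwise $sn\le(1+\epsilon)Kn/\lambda$. Both cases give the claim.

For 3), take a partition into $\chi=O(n/\log n)$ cliques. Put
\[
u=\Bigl\lceil\frac{2\rho\chi}{\epsilon n}\Bigr\rceil,\qquad
g=\Bigl\lceil\frac{\rho\chi}{u}\Bigr\rceil,\qquad
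b=\Bigl\lceil\frac{s+g}{p}+n^{2/3}\Bigr\rceil .
\]
For large $n$ we have $u\le\rho$, $g\le\epsilon n/2+1$ and $b\le n$. Let $T=[b]$. By Lemma~\ref{lem:random}, each receiver holds at least $s+g$ messages of $T$.

Define key and data packets as in Lemma~\ref{lem:mask}. For each clique and each of the $\rho$ layers, take the sum of the data packets of the clique in that layer. These sums span a code $\C_1$ of dimension at most $\rho\chi\le ug$. It delivers to each receiver its own data packets. Lemma~\ref{lem:mask} therefore gives an $s$-secure index code of length at most
\[
\rho\chi+u\bigl(\lambda(s+g)+n^{2/3}+1\bigr).
\]
The bounds $us\le s+2\rho\chi/\epsilon$, $ug\le\rho\chi+\rho$ and $u\le\rho$ complete the proof.
\end{IEEEproof}

\begin{corollary}
\label{cor:scalar}
Let $q\ge n$ be a power of a fixed prime. W.h.p.\ the random instance satisfies the following.
\begin{enumerate}
\item $\kappa_q(s,1)=\Theta(s+n/\log n)$ for all $1\le s\le\delta$.
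\item If $\rho n/\log n\ll s\ll n$, then
\[
\kappa_q(s,\rho)=(1+o(1))\frac{1-p}{p}\,s .
\]
\item Let $s=\lfloor\sigma n\rfloor$ for a fixed $\sigma\in(0,p)$. For $1\le\rho\le\log n$, the optimal rate $\kappa_q(s,\rho)/\rho$ is $\Theta(n/\rho)$. The least $\rho$ that permits rate $O(n/\log n)$ has order $\log n$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Join $i$ and $j$ when at least one of them holds the message of the other. This graph is $G(n,2p-p^2)$. Theorem~\ref{thm:known}, applied over the algebraic closure to the matrix $A$ above, shows that scalar linear index codes have length $\Omega(n/\log n)$. For $s>pn/2$, the MDS code has length $O(s)$. The remaining bounds are those of Theorem~\ref{thm:packets}.
\end{IEEEproof}

\begin{example}
Let $p=1/2$, so that all instances with $m=n$ and $f(i)=i$ are equally likely. For almost all of them, the highest security level is about $n/2$. At this level the MDS scheme has rate about $n/2$. Every scalar linear code has rate $\Omega(n)$, however large its field. Yet a binary linear code on messages of at most $n^2$ bits has the same security at rate at most $(1+o(1))n/\log_2n$.
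\end{example}

\section{Conclusion and Open Questions}
\label{sec:end}

On a dense random instance, an $s$-secure linear code has to transmit on the order of $s$ packets at least, but the packets may be short. With enough packets per message, the largest possible distance is reached at the clique-cover rate. For arbitrary instances and codes, the worst ratio of the secure rate to the unsecured rate is $(n-s)/(\delta-s+1)$.

Several questions are not settled here.
\begin{enumerate}
\item We do not prove that the rate in Theorem~\ref{thm:max} is optimal among vector or nonlinear codes. By Theorem~\ref{thm:general}, finding the order of $\beta_s$ for $s\le(p-\epsilon)n$ is equivalent to finding the order of $\beta$ for random instances.
\item When $s$ is proportional to $n$, we determine the optimal scalar length only up to a constant factor. What is the constant?
\item Theorem~\ref{thm:max} uses the fact that most receivers hold somewhat more than $\delta$ messages. Is rate $o(n)$ possible at level $\delta$ when every receiver holds exactly $\delta=\lfloor pn\rfloor$ random messages?
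\item In the extremal instances of Theorem~\ref{thm:general}, many receivers share a demand. What is the exact bound when all demands are distinct?
\end{enumerate}

\end{document}
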